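# Sharp Uniform Spectral Growth and Unconditional Convergence of Spectral Gradient Flow in LoRA-Style Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gradient flow (SpecGF) is the continuous-time model of Muon without momentum. Kang et al. (2026) argued that, in rank-$r$ matrix factorization from a small LoRA initialization, it grows all singular values at nearly equal rates. We determine the whole trajectory. Let the target have singular triples $(\sigma_i,u_i,v_i)$ with $\sigma_r>\sigma_{r+1}$, and let $\gamma$ be the initialization scale. For almost every initial direction, the product of the factors stays within $O(\gamma^{1-\sigma_{r+1}/\sigma_r})$ of $\sum_{i\le r}\min\{t^2,\sigma_i\}u_iv_i^\top$ for all $t\ge0$. The exponent is optimal. The constants stay bounded as the smoothing of the orthogonalization vanishes, so the result covers exact orthogonalization. On bounded time intervals, it also covers discrete Muon with momentum and small steps. We further prove that SpecGF has finite length from every initialization, which settles its global convergence without regularization.

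## 1. Introduction

Muon (Jordan et al., 2024) updates a matrix parameter $\Theta$ by
$$
M_k=\nabla f(\Theta_k)+\mu M_{k-1},\qquad \Theta_{k+1}=\Theta_k-h\,\mathcal T(M_k),\tag{1}
$$
where $\mathcal T$ replaces every nonzero singular value by one. Low-rank adaptation (LoRA; Hu et al., 2022) trains a product $AB$ of two thin matrices, starting from $A=0$ and a small random $B$. When the two methods are combined, each factor is orthogonalized on its own. Kang et al. (2026) observed that the spectrum of the product still grows uniformly.

They studied this effect for matrix factorization under SpecGF, with a smoothing parameter $\beta>0$. Their main theorem concerns modes at distance at least $\varepsilon$ from their targets. It states that the square roots of these modes move at speed $1+O(\varepsilon^{1/4})$ when $\gamma=O(\varepsilon^{1/2})$ and $\beta=O(\varepsilon^3)$. The proof compares two trajectories through a factor $e^{LT}$, where the Lipschitz constant $L$ is of order $\beta^{-1/2}$. This comparison gives no control as $\beta\to0$, which is the limit that describes Muon.

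> **Key Question.** *How far is SpecGF from exact equal-rate growth, uniformly in time and down to $\beta=0$?*

Write $\kappa=\sigma_{r+1}/\sigma_r$. Our contributions are the following.

**Sharp Uniform Growth.** The product stays within $O(\gamma^{1-\kappa})$ of an explicit path for all time, uniformly over $0\le\beta\le c\gamma^2$. Away from the start and from saturation, each mode has speed $1+O(\gamma^{2-2\kappa})$ (Theorem 4.4). The exponent $1-\kappa$ cannot be improved (Proposition 4.7).

**Discrete Steps and Momentum.** The same trajectory bound holds on bounded intervals for iteration (1), for any $\mu\in[0,1)$ and $h\le c(1-\mu)\gamma^2$ (Corollary 4.6).

**Unconditional Convergence.** The length of a SpecGF trajectory is bounded independently of $\beta$ (Theorem 5.1). This rules out the divergence that Kang et al. left open.

## 2. Related Works

**Orthogonalized Optimizers in Matrix Factorization.** Our starting point is Theorems 5.7 and 6.2 of Kang et al. (2026). All comparisons are with their February 2026 version. Dragutinović et al. (2026) derive the curve $\min\{t^2,\sigma_i\}$ along a jointly diagonal solution from infinitesimal initialization. Rhee et al. (2026) predict the alignment exponent $1-\kappa$ from a two-dimensional rank-one model and support it numerically, noting that their analysis is not rigorous. The limiting curve and the exponent were therefore anticipated. What we add is a proof from random LoRA initialization, at every rank and through all saturation times.

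Ma et al. (2026) prove condition-number-free rates for momentum-free Muon on symmetric factorization. Long (2026) studies finitely many Newton–Schulz steps on a positive semidefinite model with a two-scale initialization. That work uses the same two rescalings of time, $t/\gamma$ and $\log t$, as we do.

**Training Dynamics.** For gradient descent, early alignment resembles a power method (Stöger & Soltanolkotabi, 2021). Our early-phase equation is instead a continuous-time fictitious play in a game with identical interests (cf. Monderer & Shapley, 1996). We exclude its bad limits by adapting the cone argument of stable manifold theory. Our late-phase estimate follows the relative energy method of Dafermos (1979).

**Gradient Inequalities.** Deducing finite length from a gradient inequality and an angle condition is classical (Łojasiewicz, 1965; Absil et al., 2005). Elhishi et al. (2026) prove gradient inequalities for deep matrix factorization with bounded outer factors, and also use products of layer gradients. We need linear dependence on the size of the factors, as in Cerami's compactness condition, and we prove such a version directly without optimizing its exponent.

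## 3. Theoretical Setup

**Notation.** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Standard basis vectors are $e_i$. The size of the $i$-th row and column of a matrix is measured by
$$
|X|_i^2=\|X^\top e_i\|^2+\|Xe_i\|^2 .
$$
Positive constants $c,C$ may change from line to line. They never depend on $\gamma$, $\beta$, or the error level $\nu$ introduced below.

### 3.1 Problem Setup

Let $Y\in\mathbb R^{m\times n}$ have rank $r^\star\ge r$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>r^\star$. For $A\in\mathbb R^{m\times r}$ and $W=B^\top\in\mathbb R^{n\times r}$, put
$$
P=AW^\top,\qquad E=Y-P,\qquad \mathcal L=\tfrac12\|E\|^2 .
$$
For $\beta>0$, let $\mathcal T_\beta(G)=G(G^\top G+\beta I)^{-1/2}$. If $G=USV^\top$ is a compact SVD, then $\mathcal T(G)=UV^\top$. For $\beta=0$ we allow the whole subdifferential of the nuclear norm (Watson, 1992):
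$$
\begin{aligned}
\mathcal T_0(G)&=\{\Gamma:\|\Gamma\|_2\le1,\ \langle G,\Gamma\rangle=\|G\|_*\}\\
&=\{UV^\top+\Gamma_0:\ U^\top\Gamma_0=0,\ \Gamma_0V=0,\ \|\Gamma_0\|_2\le1\}.
\end{aligned}
$$
This set contains $\mathcal T(G)$, and has no other element when $G$ has full column rank.

A *$\nu$-inexact solution* is a Lipschitz curve such that, for almost every $t$,
$$
\dot A\in\mathcal T_\beta(EW+\xi_A),\qquad \dot W\in\mathcal T_\beta(E^\top A+\xi_W),\qquad \|\xi_A\|,\|\xi_W\|\le\nu.\tag{2}
$$
SpecGF is the case $\nu=0$. For $\beta=0$, solutions exist by Lemma A.1, and we do not assume that they are unique. All solutions satisfy $\|\dot A\|_2,\|\dot W\|_2\le1$. The LoRA initialization is
$$
A(0)=0,\qquad W(0)=\gamma N^\top,\qquad N\in\mathbb R^{r\times n}.\tag{3}
$$

By orthogonal equivariance, we take $Y$ diagonal. Let $Y_r=U_r\Sigma_rV_r^\top$ be its rank-$r$ truncation, so that $U_r,V_r$ are the first $r$ columns of identity matrices. Put $Y_\perp=Y-Y_r$. The map $(A,W)\mapsto(AQ,WQ)$ with $Q\in O(r)$ preserves both (2) and $P$. We call it a *rotation*.

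## 4. Uniform Growth of Singular Values

Throughout this section we assume $\kappa=\sigma_{r+1}/\sigma_r<1$. Equivalently, the best rank-$r$ approximation of $Y$ is unique. Other singular values may coincide. We fix $T\ge\sqrt{\sigma_1}$ and $t_0>0$ with $\sigma_{r+1}<t_0^2<\sigma_r$.

### 4.1 The Aligned Solution

With exact alignment and $\beta=0$, the modes decouple. Each one moves at unit speed until it reaches its target:
$$
\bar A(t)=U_r\,\mathrm{Diag}(\min\{t,\sqrt{\sigma_i}\}),\qquad \bar W(t)=V_r\,\mathrm{Diag}(\min\{t,\sqrt{\sigma_i}\}).
$$
The product is $\bar P(t)=U_r\,\mathrm{Diag}(\min\{t^2,\sigma_i\})V_r^\top$. We call mode $i\le r$ *active* when $t^2<\sigma_i$.

### 4.2 General Case: Three Phases

**Core Variables.** As in Kang et al., let $d_i=P_{ii}$. We also use the errors
$$
X=A-\bar A,\qquad Z=W-\bar W,\qquad \Delta=P-\bar P.
$$
Give row $i$ of each factor the weight $\sigma_i$ if $i\le r$, and the weight $1$ otherwise. In the resulting weighted Frobenius inner product, let $z(t)$ be the distance from $(A(t),W(t))/t$ to
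$$
\mathcal M=\{(U_rQ,V_rQ):Q\in O(r)\}.
$$

The proof has three steps.

- **Alignment** (Proposition 4.1). In time $O(\gamma)$, the distance $z$ becomes small.
- **Contraction** (Lemma 4.2). Until time $t_0$, it decays at least like $t^{-(1-\kappa)}$.
- **Saturation** (Lemma 4.3). Afterwards the error grows by at most a constant factor, even though the gradients lose rank.

#### 4.2.1 Alignment from Random Initialization

Divide both time and the factors by $\gamma$. Letting $\gamma$ and $(\beta+\nu)/\gamma^2$ tend to zero leads to the *entrance flow*
$$
\dot A\in\mathcal T_0(YW),\qquad \dot W\in\mathcal T_0(Y^\top A),\qquad A(0)=0,\quad W(0)=N^\top.\tag{4}
$$
Call $N$ *aligning* if $YN^\top$ has rank $r$ and $z(t)\to0$ along (4) as $t\to\infty$.

**Proposition 4.1 (Almost sure alignment).** *If $YN^\top$ has rank $r$, then (4) has a unique solution. Almost every $N$ is aligning. When $r=r^\star$, every $N$ with $NV_r$ invertible is aligning.*

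The usual saddle-avoidance theorems do not give this, because the set $\{A=0\}$ has measure zero. The proof in Appendix B uses the monotonicity of $\mathcal T_0$.

#### 4.2.2 Contraction toward the Aligned Solution

**Lemma 4.2 (Contraction).** *There are $\epsilon_0,z_*>0$ with the following property. If $0<\tau\le t_0$ and a solution of (2) has $z(\tau)+(\beta+\nu)/\tau^2\le\epsilon_0$, then $z(t)\le z_*(\tau/t)^{1-\kappa}$ on $[\tau,t_0]$.*

See Appendix C.1 for the proof.

#### 4.2.3 Stability through Saturation

**Lemma 4.3 (Stability).** *Suppose that a solution of (2) satisfies $\|X(t_0)\|+\|Z(t_0)\|+\sqrt{\beta+\nu}\le\eta$, where $0<\eta\le1$. Then on $[t_0,T]$,*
$$
\|\Delta\|\le C\eta,\qquad |X|_i+|Z|_i\le\frac{C\eta}{\sigma_i-t^2}\quad\text{for every active } i.
$$

The proof in Appendix C.2 uses no Lipschitz bound on $\mathcal T_\beta$. Only the active rows and columns of $X$ and $Z$ feed the error in the product. Dissipation controls them up to a logarithm, and that logarithm is integrable in time.

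#### 4.2.4 Main Result: Sharp Uniform Growth

**Theorem 4.4 (Sharp uniform growth).** *Let $N$ be aligning. There are $c,C>0$, depending only on $Y,r,N,T$, with the following property. If $0<\gamma\le c$ and $\beta+\nu\le c\gamma^2$, then every solution of (2)–(3) satisfies the two bounds below.*

*(i) **Trajectory.** For $0\le t\le T$,*
$$
\|P(t)-\bar P(t)\|\le C\gamma^{1-\kappa}(t+\gamma)^{1+\kappa}.
$$
*If $\nu=0$, then also $\sup_{t\ge0}\|P(t)-\bar P(t)\|\le C\gamma^{1-\kappa}$.*

*(ii) **Unit speed.** For $i\le r$, put $\theta_i(t)=(\gamma/t)^{1-\kappa}/(\sigma_i-t^2)$. For almost every $t\in(0,\sqrt{\sigma_i})$ with $\theta_i(t)\le c$,*
$$
\Big|\frac{d}{dt}\sqrt{d_i(t)}-1\Big|\le C\,\theta_i(t)^2 .
$$

*The same constants work on a neighborhood of $N$. In particular, for Gaussian $N$ and any $p<1$, there are deterministic constants for which (i) and (ii) hold with probability at least $p$.*

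**Corollary 4.5 (Arrival times).** *In Theorem 4.4, let $\nu=0$ and $C\gamma^{1-\kappa}\le\varepsilon\le\sigma_r/2$. For $i\le r$, the $i$-th singular value of $P(t)$ first reaches $\sigma_i-\varepsilon$ at time $\sqrt{\sigma_i-\varepsilon}+O(\gamma^{1-\kappa})$.*

**Corollary 4.6 (Muon).** *Let $N$ be aligning. Apply (1) to both factors, starting from (3) with zero momentum. If $\mu\in[0,1)$, $\gamma\le c$ and $h\le c(1-\mu)\gamma^2$, then*
$$
\max_{kh\le T}\|A_kB_k-\bar P(kh)\|\le C\gamma^{1-\kappa}.
$$
*The constants do not depend on $\mu$ or $h$.*

These three results are proved in Appendix C.3.

### 4.3 Sharpness

**Proposition 4.7 (Lower bounds).** *Let $r=1$ and $\nu=0$.*

*(a) If $n\ge2$, then for almost every $N$ there is $c>0$ such that $\|\Delta(t_0)\|\ge c\gamma^{1-\kappa}$ whenever $\gamma\le c$ and $\beta\le c\gamma^2$.*

*(b) Let $Y=(1,0)$ and $N_1N_2\ne0$. There is $c>0$ with the following property. For every small $\gamma$, and every $\beta\ge0$ small enough in terms of $\gamma$, there is a time $t=1+O(\gamma)$ at which $1-d_1>\gamma^2$ and $\frac d{dt}\sqrt{d_1}\le1-c$.*

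See Appendix D for the proof.

**Implication.** Consider the setting of Theorem 5.7 of Kang et al.: $r=r^\star$, time is bounded away from zero, and $\sigma_i-d_i\ge\varepsilon$. If $\varepsilon\ge C\gamma$, then Theorem 4.4(i) gives $\sigma_i-t^2\ge\varepsilon/2$. Part (ii) then bounds the speed error by $O(\gamma^2/\varepsilon^2)$. This improves on $O(\varepsilon^{1/4})$ once $\gamma\ll\varepsilon^{9/8}$, and it vanishes with $\gamma$.

We do not recover their bound for all $\gamma\le\varepsilon^{1/2}$. By Proposition 4.7(b), that bound is false at $\gamma=\varepsilon^{1/2}$ if its constant is to be independent of $\varepsilon$ and $\beta$. Likewise, the proof of part (a) shows that the $O(\gamma)$ alignment in their Proposition C.3 cannot be uniform in $\beta$ when $r<r^\star$.

## 5. Convergence Analysis of SpecGF

Write $x=(A,W)$. Theorem 6.2 of Kang et al. (2026) states that, for $\beta>0$ and almost every $x(0)$, SpecGF either converges to a global minimum or satisfies $\|x(t)\|\to\infty$. The second alternative never occurs.

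**Theorem 5.1 (Unconditional convergence).** *Parts (i) and (ii) need no spectral gap.*

*(i) For every $R$ there is $\Lambda=\Lambda(Y,r,R)$ such that, for all $\beta\ge0$, SpecGF from $\|x(0)\|\le R$ has length at most $\Lambda$ and converges to a critical point. For $\beta=0$, we require here that $\dot x=0$ at almost every time when $\nabla\mathcal L=0$, as holds for the operator $\mathcal T$.*

*(ii) For $\beta>0$, SpecGF converges to a global minimum from almost every $x(0)$.*

*(iii) Under the hypotheses of Theorem 4.4 with $\nu=0$ and $c$ small enough, $P(t)\to Y_r$. For $\beta=0$, the limit is reached in finite time.*

Part (iii) treats the LoRA initialization, a null set that part (ii) does not cover. Instead of a conserved quantity, the proof uses the following inequality. Define the finite set
$$
\mathcal C=\Big\{\tfrac12\|Y\|^2-\tfrac12\textstyle\sum_{i=1}^r\lambda_i^2:\ \lambda_i\in\{0,\sigma_1,\dots,\sigma_{r^\star}\}\Big\}.
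$$

**Lemma 5.2 (Weighted gradient inequality).** *For every $L_0$ there is $C$ such that, whenever $\mathcal L(x)\le L_0$,*
$$
\operatorname{dist}(\mathcal L(x),\mathcal C)^{5/6}\le C(1+\|x\|)\,\|\nabla\mathcal L(x)\|.
$$

Because the exponent is less than one, the inequality bounds the total variation of $\log(1+\|x(t)\|)$. Both results are proved in Appendix E.

## 6. Conclusion

From almost every small LoRA initialization, SpecGF follows the rank-$r$ truncation of the target with its singular values clipped at $t^2$. The gap at rank $r$ determines the sharp exponent of the error. Boundedness and convergence require no regularization.

The constants of Theorem 4.4 come partly from compactness, so their dependence on the dimensions is not explicit. We also do not treat Newton–Schulz approximations, smoothing $\beta\gg\gamma^2$, or steps $h\gg\gamma^2$.

## References

- Absil, P.-A., Mahony, R., Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.
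- Dafermos, C. (1979). The second law of thermodynamics and stability. *Arch. Rational Mech. Anal.* 70.
- Dragutinović, S., Zhang, Y., Ranganath, R. (2026). To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742.
- Elhishi, A., Roux, C., d'Aspremont, A. (2026). Sharp worst-case Kurdyka–Łojasiewicz exponents for deep matrix factorization. arXiv:2612.01289.
- Hu, E., et al. (2022). LoRA: Low-rank adaptation of large language models. *ICLR*.
- Jordan, K., et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Kang, C., Yun, J., Shin, B., Cho, Y., Yun, C. (2026). Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, February version. Also listed as *Uniform spectral growth under factor-wise gradient orthogonalization in low-rank matrix factorization*; we have not compared with the text under that title.
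- Łojasiewicz, S. (1965). *Ensembles semi-analytiques*. IHES.
- Long, Y. (2026). Finite spectral depth controls Gaussian entrance rank and avoidance of the first gradient-flow saddle. arXiv:2611.05022.
- Ma, J., Huang, Y., Chi, Y., Chen, Y. (2026). Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474.
- Monderer, D., Shapley, L. (1996). Fictitious play property for games with identical interests. *J. Econ. Theory* 68.
- Rhee, M., Simon, J., Karkada, D. (2026). Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509.
- Stöger, D., Soltanolkotabi, M. (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
- Watson, G. (1992). Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* 170.

# Supplementary Materials

## A. Properties of the Orthogonalization

Put $\phi(s)=s/\sqrt{s^2+\beta}$, with $\phi(0)=0$. The symmetric dilation of a matrix $G$ is $\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. We often use the scaling $\mathcal T_\beta(\lambda G)=\mathcal T_{\beta/\lambda^2}(G)$ for $\lambda>0$.

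**Lemma A.1 (Closure).** *On a compact interval, let $X_k$ be Lipschitz with $\dot X_k\in\mathcal T_{\beta_k}(G_k)$ almost everywhere. Suppose that $\beta_k\to0$, and that $X_k\to X$ and $G_k\to G$ uniformly with $G$ continuous. Then $\dot X\in\mathcal T_0(G)$ almost everywhere.*

*Proof.* The speed bound passes to the limit, so $\|\dot X\|_2\le1$ and $\langle G,\dot X\rangle\le\|G\|_*$. Since $s\phi(s)\ge s-\sqrt\beta$ for $s\ge0$, we have $\langle G,\dot X_k\rangle\ge\|G\|_*-o(1)$ uniformly. Weak convergence of $\dot X_k$ gives $\int\langle G,\dot X\rangle\ge\int\|G\|_*$. Hence equality holds almost everywhere. ∎

Together with Arzelà–Ascoli, letting $\beta\downarrow0$ produces global solutions of SpecGF with $\beta=0$, and of (4).

**Derivative.** The map $(G,\beta)\mapsto\mathcal T_\beta(G)$ is analytic near $(G_0,0)$ whenever $G_0$ has full column rank. Let $H_G=D\mathcal T(G)$. If $G$ is diagonal with entries $\lambda_1,\dots,\lambda_r>0$, differentiating the polar decomposition gives
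$$
(H_GX)_{ij}=\frac{X_{ij}-X_{ji}}{\lambda_i+\lambda_j}\quad(i\le r),\qquad (H_GX)_{ij}=\frac{X_{ij}}{\lambda_j}\quad(i>r).\tag{5}
$$
By equivariance, $H_G$ is self-adjoint for every $G$ of full column rank. It vanishes on the normal space of the Stiefel manifold $\{U:U^\top U=I\}$ at $\mathcal T(G)$. On the tangent space, its eigenvalues lie in $[1/\sigma_1(G),1/\sigma_r(G)]$.

**Lemma A.2 (Weighted monotonicity).** *Let $\bar G\in\mathbb R^{d\times r}$, $d\ge r$, be diagonal with entries $g_i\ge0$. Let $\bar\Gamma$ be diagonal with entries $\phi(g_i)$. For every $G\in\mathbb R^{d\times r}$ and $\Gamma\in\mathcal T_\beta(G)$,*
$$
\langle G-\bar G,\Gamma-\bar\Gamma\rangle\ge\tfrac14\textstyle\sum_ig_i\,|\Gamma-\bar\Gamma|_i^2,\tag{6}
$$
$$
g_i^2(1-\Gamma_{ii})\le8\|G-\bar G\|^2+4\beta.\tag{7}
$$

*Proof.* The dilations of $G$ and $\Gamma$ have a common orthonormal eigenbasis $p_k$, with eigenvalues $\lambda_k$ and $\varphi_k$. Here $\varphi_k=\phi(\lambda_k)$, except that $\varphi_k$ may be any number in $[-1,1]$ when $\beta=\lambda_k=0$. Define $q_l,\mu_l,\psi_l$ in the same way for $\bar G$ and $\bar\Gamma$. We include among the $q_l$ the vectors $q_i^\pm=(e_i,\pm e_i)/\sqrt2$, whose eigenvalues are $\pm g_i$.

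We claim that
$$
(\lambda_k-\mu_l)(\varphi_k-\psi_l)\ge\tfrac12|\mu_l|(\varphi_k-\psi_l)^2 .
$$
The left side is nonnegative by monotonicity. By symmetry, it then suffices to show $\mu_l|\varphi_k-\psi_l|\le2|\lambda_k-\mu_l|$ for $\mu_l>0$. This is immediate if $\lambda_k\le0$. If $\lambda_k>0$, concavity bounds the slope of $\phi$ between $\lambda_k$ and $\mu_l$ by $1/\mu_l$.

Multiply the claim by $\langle p_k,q_l\rangle^2$ and sum. With $D=\Gamma-\bar\Gamma$, we obtain
$$
2\langle G-\bar G,D\rangle\ge\tfrac12\textstyle\sum_l|\mu_l|\,\|\widehat Dq_l\|^2 .
$$
Since $\|\widehat Dq_i^\pm\|^2=\frac12|D|_i^2$, this is (6).

For (7), let $g_i>0$ and $m_k=\langle p_k,q_i^+\rangle^2$. Then
$$
1-\Gamma_{ii}=\textstyle\sum_k(1-\varphi_k)m_k,\qquad \sum_k(\lambda_k-g_i)^2m_k\le\|G-\bar G\|^2 .
$$
The indices with $\lambda_k<g_i/2$ have total mass at most $4\|G-\bar G\|^2/g_i^2$, and they satisfy $1-\varphi_k\le2$. The other indices satisfy $1-\varphi_k\le1-\varphi_k^2\le4\beta/g_i^2$. ∎

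## B. Alignment of the Entrance Flow

We prove Proposition 4.1. Assume that $YN^\top$ has rank $r$, and consider any solution of (4).

### B.1 Non-degeneracy

Write $|G|=(G^\top G)^{1/2}$. Every $\Gamma\in\mathcal T_0(G)$ satisfies $\Gamma^\top G=|G|$. Thus $S=A^\top YW$ obeys
$$
\dot S=|YW|+|Y^\top A|,\qquad S(0)=0 .
$$
So $S$ is symmetric and nondecreasing. It is positive definite for $t>0$, because $|YW(0)|\succ0$. In particular, $YW$ and $Y^\top A$ have rank $r$ for $t>0$, and (4) is an analytic ODE there.

Both factors have spectral norm at most $\rho=t+\|N\|_2$. Hence $S^2\preceq\rho^2|YW|^2$ and $S^2\preceq\rho^2|Y^\top A|^2$. Operator monotonicity of the square root gives
$$
|YW|\succeq S/\rho,\qquad |Y^\top A|\succeq S/\rho.\tag{8}
$$
Therefore $\dot S\succeq2S/\rho$, so $S/\rho^2$ is nondecreasing. By (8), the singular values of $YW/t$ and $Y^\top A/t$ stay in a fixed interval $[c,C]$ for $t\ge1$.

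The rows of $A$ and $W$ beyond $r^\star$ are constant and do not affect the other rows. We delete them, so that $Y$ becomes $\Sigma=\mathrm{Diag}(\sigma_1,\dots,\sigma_{r^\star})$.

### B.2 Dependence on the Initial Value

Let $W(0)$ range over a compact set $\mathcal K$ of rank-$r$ matrices. For small $t$, we have $W(t)=W(0)+O(t)$ and $A(t)/t=\mathcal T(\Sigma W(0))+O(t)$. Thus, on some interval $(0,t_1]$, both $\Sigma W$ and $\Sigma A/t$ stay in a compact set of rank-$r$ matrices. On this set $\mathcal T$ is Lipschitz.

Let $(\delta A,\delta W)$ be the difference of two solutions, and put $D=\sup_{t\le t_1}\|\delta W(t)\|$. Then
$$
\|\delta A(t)\|\le CtD,\qquad \|\delta\dot W(t)\|\le C\|\delta A(t)\|/t\le CD .
$$
For small $t_1$, it follows that $\|\delta W(t)-\delta W(0)\|\le D/3$ on $[0,t_1]$. Hence $D\le\frac32\|\delta W(0)\|$, which proves uniqueness. It also follows that $\|\delta W(t_1)\|\ge\frac12\|\delta W(0)\|$.

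Moreover, $S(t_1)\succeq cI$ uniformly over $\mathcal K$. By (8), the vector field is uniformly Lipschitz along these solutions on every bounded interval $[t_1,t]$. Applying Gronwall's inequality backward in time gives
$$
\|\delta W(0)\|\le C_{\mathcal K,t}\,\|(\delta A(t),\delta W(t))\|.\tag{9}
$$

### B.3 Convergence in Direction

The velocities $U=\mathcal T(\Sigma W)$ and $V=\mathcal T(\Sigma A)$ lie on the Stiefel manifold. Let a prime denote $d/ds$, where $s=\log t$. Then
$$
U'=H_{\Sigma W/t}(\Sigma V),\qquad V'=H_{\Sigma A/t}(\Sigma U).
$$
Consider $f(U,V)=\langle U,\Sigma V\rangle$ on the product of the two Stiefel manifolds. The properties of $H_G$ and Section B.1 give, for $s\ge0$,
$$
f'\ge c\|\operatorname{grad}f\|^2,\qquad \|(U,V)'\|\le C\|\operatorname{grad}f\|.
$$
So $f$ increases to a limit $f_\infty$. If it reaches this value, the curve is constant from then on.

Otherwise, we use Łojasiewicz's inequality on a compact analytic manifold. It provides $b\in(0,1)$ such that $|f-f_\infty|^b\le C\|\operatorname{grad}f\|$ wherever $|f-f_\infty|$ is small. Thus
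$$
\|(U,V)'\|\le-C\big((f_\infty-f)^{1-b}\big)'
$$
for large $s$. In both cases $(U,V)$ converges to some $(U_\infty,V_\infty)$, and $(A,W)/t$ has the same limit.

The limit satisfies $\Sigma V_\infty=U_\infty S_1$ and $\Sigma U_\infty=V_\infty S_2$, with $S_1,S_2$ symmetric positive definite. Since $S_1=U_\infty^\top\Sigma V_\infty=S_2^\top$, we have $S_1=S_2$. Subtracting the two equations yields
$$
\Sigma(U_\infty-V_\infty)+(U_\infty-V_\infty)S_1=0 .
$$
Pairing with $U_\infty-V_\infty$ shows that $U_\infty=V_\infty=:\Xi$. The range of $\Xi$ is then $\Sigma$-invariant.

Call such a $\Xi$ *bad* if its range is not $\operatorname{span}(e_1,\dots,e_r)$. If the limit is not bad, then $N$ is aligning. When $r=r^\star$, no bad $\Xi$ exists.

### B.4 Avoidance of Bad Limits

Here we use the inner product $\langle X,X'\rangle_\Sigma=\langle X,\Sigma X'\rangle$. The variables $(a,w)=(A,W)/t$ satisfy
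$$
a'=\mathcal T(\Sigma w)-a,\qquad w'=\mathcal T(\Sigma a)-w .
$$
For two solutions, put $p=\delta a+\delta w$ and $q=\delta a-\delta w$. Monotonicity of the subdifferential gives
$$
\frac d{dt}\langle\delta A,\Sigma\,\delta W\rangle=\langle\delta\dot A,\Sigma\,\delta W\rangle+\langle\Sigma\,\delta A,\delta\dot W\rangle\ge0 .
$$
Since $\delta A(0)=0$, it follows that
$$
\|q\|_\Sigma\le\|p\|_\Sigma\quad\text{at all times}.\tag{10}
$$

Fix a bad $\Xi$. The operator $JX=H_{\Sigma\Xi}(\Sigma X)$ is self-adjoint for $\langle\cdot,\cdot\rangle_\Sigma$. Because $\sigma_r>\sigma_{r+1}$, the matrix $\Sigma$ has eigenvectors $u\perp\operatorname{range}\Xi$ and $\Xi v$ whose eigenvalues satisfy $\sigma>\tilde\sigma$. By (5), $J(uv^\top)=(\sigma/\tilde\sigma)uv^\top$. So $J$ has an eigenvalue above $1$.

Let $1+2\lambda$ be the smallest such eigenvalue. Split $p=p_++p_-$ according to the eigenvalues of $J$ that are above $1$ and at most $1$.

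Suppose that both solutions remain in the open $\epsilon$-ball around $(\Xi,\Xi)$ for $s\ge s_0$. By (10),
$$
p'=(J-I)p+O(\epsilon\|p\|_\Sigma).
$$
Put $\psi=\|p_+\|_\Sigma^2-\|p_-\|_\Sigma^2$. For $\epsilon$ small, whenever $\psi>0$ we have
$$
\tfrac12\psi'\ge2\lambda\|p_+\|_\Sigma^2-C\epsilon\|p\|_\Sigma^2\ge\lambda\psi .
$$
Since $\psi$ is bounded, this forces $\psi(s_0)\le0$. Combining with (9) and (10), we obtain
$$
\|\delta W(0)\|\le C\|p_-(s_0)\|_\Sigma .
$$

Thus the initial values in $\mathcal K$ whose solutions stay in this ball for $s\ge s_0$ form a Lipschitz image of a subset of a proper subspace of $\mathbb R^{r^\star\times r}$. They have measure zero. Countably many such balls cover all bad limits. A union over these balls, over $s_0\in\mathbb N$, and over a compact exhaustion of the rank-$r$ matrices completes the proof. ∎

## C. Uniform Growth of Singular Values

### C.1 Proof of Lemma 4.2

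Put $(a,w)=(A,W)/t$ and
$$
f_t(a,w)=\Big(\mathcal T\big((Y-t^2aw^\top)w\big),\ \mathcal T\big((Y-t^2aw^\top)^\top a\big)\Big).
$$
On $\mathcal M$, both arguments of $\mathcal T$ have singular values $\sigma_i-t^2\ge\sigma_r-t_0^2>0$. Hence $f_t$ is smooth in $(t^2,a,w)$ near $[0,t_0^2]\times\mathcal M$, and it fixes every point of $\mathcal M$. For small $z_*$ and $\epsilon_0$, as long as $z\le z_*$,
$$
t\frac d{dt}(a,w)=f_t(a,w)-(a,w)+O\big((\beta+\nu)/t^2\big).
$$

At a given time, rotate so that the nearest point of $\mathcal M$ is $(U_r,V_r)$. Write $(a,w)=(U_r,V_r)+\zeta$, with $\zeta=(\zeta_A,\zeta_W)$. Then
$$
f_t(a,w)=(U_r,V_r)+Df_0\,\zeta+O(t^2z+z^2).
$$
For the row weights $\sigma_i$, the orthogonal projection of an $r\times r$ matrix onto the skew-symmetric matrices is
$$
(\Pi X)_{ij}=\frac{\sigma_iX_{ij}-\sigma_jX_{ji}}{\sigma_i+\sigma_j}.
$$
We compute the weighted inner product of $\zeta$ and $Df_0\,\zeta$ using (5).

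- On the top $r$ rows, $Df_0\,\zeta=(\Pi\zeta_W,\Pi\zeta_A)$. Since $\zeta$ is normal to $\mathcal M$, we have $\Pi\zeta_W=-\Pi\zeta_A$. These rows make a nonpositive contribution.
- The other rows contribute $2\langle\zeta_A,Y_\perp\zeta_W\Sigma_r^{-1}\rangle\le\kappa z^2$.

The weighted gradient of $z^2/2$ is $\zeta$. Therefore, almost everywhere,
$$
t\dot z\le(\kappa-1+Ct^2+Cz)z+C(\beta+\nu)/t^2 .
$$

Let $y=(t/\tau)^{1-\kappa}z$. While $y\le z_*$, we have $\int_\tau^t(u^2+z(u))\,du/u\le C$. Also $\int_\tau^\infty u^{-3}(u/\tau)^{1-\kappa}du\le\tau^{-2}$. Gronwall's inequality gives
$$
y(t)\le C_1\big(z(\tau)+(\beta+\nu)/\tau^2\big)
$$
for some $C_1\ge1$. If $\epsilon_0\le z_*/(2C_1)$, then $y$ cannot reach $z_*$ on $[\tau,t_0]$. ∎

### C.2 Proof of Lemma 4.3

The speed bound keeps both factors bounded on $[t_0,T]$.

**Relative energy.** Define $\mathcal R=\frac12\|\Delta\|^2-\langle Y_\perp,\Delta\rangle$. For all $t\ge t_0$,
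$$
c\|\Delta\|^2\le\mathcal R\le\|\Delta\|^2.\tag{11}
$$
This is clear if $Y_\perp=0$. Otherwise let $\lambda=t_0^2/\sigma_{r+1}>1$. By the Eckart–Young theorem, $\bar P$ is a best rank-$r$ approximation of $\bar P\pm\lambda Y_\perp$. Hence $\|\Delta\mp\lambda Y_\perp\|\ge\lambda\|Y_\perp\|$. This gives $|\langle Y_\perp,\Delta\rangle|\le\|\Delta\|^2/(2\lambda)$, and (11) follows.

**Energy identity.** Let $F=Y_r-\bar P$. The matrix $\bar G=F\bar W$ is diagonal, with entries $g_i=t(\sigma_i-t^2)_+$. Since $E=F+Y_\perp-\Delta$,
$$
EW-\bar G=FZ+(Y_\perp-\Delta)W.\tag{12}
$$
Take $\bar\Gamma$ as in Lemma A.2, and split
$$
\dot X=D_A+\Omega,\qquad D_A=\dot A-\bar\Gamma,\qquad \Omega=\bar\Gamma-\dot{\bar A}.
$$
Define $D_W$ in the same way. The matrix $\Omega$ is diagonal and is supported on the active modes. There $|\Omega_{ii}|\le\beta/(g_i^2+\beta)$ and $g_i\ge t_0^2(\sqrt{\sigma_i}-t)$. Thus $\omega=\|\Omega\|$ satisfies
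$$
\int_{t_0}^T\omega\,dt\le C\sqrt\beta\le C\eta.\tag{13}
$$

We have $\dot{\mathcal R}=\langle\Delta-Y_\perp,\dot\Delta\rangle$, where
$$
\dot\Delta=\big(\dot XW^\top+\dot{\bar A}Z^\top\big)+\big(A\dot Z^\top+X\dot{\bar W}^\top\big).
$$
Use (12), together with $Y_\perp^\top\Omega=Y_\perp^\top\dot{\bar A}=0$. The first bracket then contributes
$$
-\langle EW-\bar G,D_A\rangle+\langle FZ,D_A\rangle+\langle\Delta W,\Omega\rangle+\langle\Delta,\dot{\bar A}Z^\top\rangle .
$$
With sums taken over the active modes, these four terms satisfy
$$
\begin{aligned}
-\langle EW-\bar G,D_A\rangle&\le-\tfrac14\textstyle\sum g_i|D_A|_i^2+C\nu,\\
\langle FZ,D_A\rangle&\le\textstyle\sum(g_i/t)|Z|_i|D_A|_i\le\tfrac18\sum g_i|D_A|_i^2+C\sum|Z|_i^2,\\
\langle\Delta W,\Omega\rangle&\le C\omega\|\Delta\|,\\
\langle\Delta,\dot{\bar A}Z^\top\rangle&\le\|\Delta\|^2+\textstyle\sum|Z|_i^2 .
\end{aligned}
$$
The first line is (6) applied to $G=EW+\xi_A$. The last line uses $\dot{\bar A}Z^\top=\sum e_i(Ze_i)^\top$. The second bracket is handled by transposition.

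Set $\mathcal D(t)=\int_{t_0}^t\sum_ig_i(|D_A|_i^2+|D_W|_i^2)$. We have shown that
$$
\dot{\mathcal R}+\tfrac18\dot{\mathcal D}\le C\Big(\|\Delta\|^2+\omega\|\Delta\|+\nu+\sum_{i\text{ active}}(|X|_i^2+|Z|_i^2)\Big).\tag{14}
$$

**Closing the estimate.** For active $i$, let
$$
\ell_i(t)=\int_{t_0}^t\frac{du}{g_i(u)}\le\frac1{t_0^2}\log\frac{\sqrt{\sigma_i}-t_0}{\sqrt{\sigma_i}-t}.
$$
Integrate $\dot X=D_A+\Omega$ and its analogue for $Z$. Cauchy–Schwarz and (13) give
$$
|X|_i^2+|Z|_i^2\le C(\eta^2+\ell_i\mathcal D).\tag{15}
$$
The function $\ell=\sum_{i\text{ active}}\ell_i$ is integrable on $[t_0,T]$. By (11), (14) and (15), the quantity $\Phi=\mathcal R+\mathcal D/8+\eta^2$ satisfies
$$
\dot\Phi\le C(1+\ell+\omega/\eta)\Phi,\qquad \Phi(t_0)\le C\eta^2 .
$$
Gronwall's inequality and (13) yield $\Phi\le C\eta^2$. The first claim now follows from (11). The second follows from (15), because $\sqrt{1+\ell_i}\le C/(\sigma_i-t^2)$. ∎

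### C.3 Proofs of Theorem 4.4 and Its Corollaries

**Entering the contraction region.** Choose $K\ge1$ such that the entrance flow from $N$ has $z(K)<\epsilon_0/4$. Consider any sequence of solutions of (2)–(3) with $N_k\to N$, $\gamma_k\to0$ and $(\beta_k+\nu_k)/\gamma_k^2\to0$.

The rescaled curves $u\mapsto(A,W)(\gamma_ku)/\gamma_k$ are uniformly Lipschitz on $[0,K]$. By Lemma A.1, all their limit points solve (4). By uniqueness, they converge to the entrance flow.

Consequently, for $c$ small enough, $z(K\gamma)\le\epsilon_0/2$ holds uniformly on a neighborhood of $N$. Lemma 4.2 then gives
$$
z(t)\le C(\gamma/t)^{1-\kappa}\qquad(K\gamma\le t\le t_0).\tag{16}
$$

**Proof of (i).** For $t\le K\gamma$, both $P$ and $\bar P$ are $O(\gamma^2)$. On $[K\gamma,t_0]$, use $\|\Delta\|\le Ct^2z$ and (16). After a rotation, Lemma 4.3 applies with $\eta=C\gamma^{1-\kappa}$ and covers $[t_0,T]$.

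For $t\ge T$, we have $\mathcal R=\mathcal L-\frac12\|Y_\perp\|^2$. If $\nu=0$, this is nonincreasing, so (11) extends the bound to all times.

**Proof of (ii).** Write $\theta=\theta_i(t)$. For $c$ small, $\theta\le c$ forces $t\ge K\gamma$. Hence $\theta g_i=t^\kappa\gamma^{1-\kappa}\ge\gamma$. We claim that, after a rotation,
$$
|X|_i+|Z|_i\le C\theta t,\qquad \|EW-\bar G\|\le C\theta g_i,\tag{17}
$$
and that the analogous bound holds for $E^\top A$.

For $t\le t_0$, this follows from (16) and (12), since $Y_\perp W=Y_\perp Z$.

For $t\ge t_0$, Lemma 4.3 gives the first bound, and also $\|FZ\|+\|\Delta W\|\le C\eta$. For the remaining term of (12), note that
$$
Y_\perp WA^\top=Y_\perp\Delta^\top,\qquad \sigma_r(A)\ge\sigma_r(P)/\|W\|_2\ge c .
$$
Thus $\|Y_\perp W\|\le C\eta$, which proves (17).

Since $\nu+\sqrt\beta\le C\gamma$, inequality (7) now gives $1-\dot A_{ii}\le C\theta^2$. The $i$-th row of $\dot A$ has norm at most one, so it equals $e_i^\top+O(\theta)$. The same statements hold for $\dot W$. With $y=X_{ii}+Z_{ii}=O(\theta t)$, we obtain
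$$
\dot d_i=2t+y+O(t\theta^2),\qquad d_i=t^2+ty+O(t^2\theta^2).
$$
Hence $2\sqrt{d_i}=2t+y+O(t\theta^2)$, and dividing proves (ii).

For the probability statement, cover the aligning matrices by countably many of the neighborhoods above. Then keep finitely many whose union has Gaussian measure at least $p$. ∎

**Proof of Corollary 4.5.** Part (i) and Weyl's inequality give $|\sigma_i(P(t))-\min\{t^2,\sigma_i\}|\le C\gamma^{1-\kappa}$ for all $t$. The square of the arrival time is therefore $\sigma_i-\varepsilon+O(\gamma^{1-\kappa})$. ∎

**Proof of Corollary 4.6.** Interpolate the iterates linearly, placing step $k$ at time $kh$. The curve has bounded speed, so the gradients are $C$-Lipschitz in time on $[0,T]$.

Dividing $M_k$ by $\sum_{l\le k}\mu^l$ does not change $\mathcal T(M_k)$. It turns $M_k$ into an average of past gradients, with mean lag at most $\mu/(1-\mu)$ steps. The curve therefore solves (2) with $\beta=0$ and $\nu=Ch/(1-\mu)$. Apply Theorem 4.4(i). ∎

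## D. Lower Bounds

### D.1 Proof of Proposition 4.7(a)

Let $N$ be aligning with $N_2\ne0$. After a change of signs, we may assume $N_2>0$. In this subsection, $a_j$ and $w_j$ denote the entries of $A$ and $W$.

In the entrance flow,
$$
\dot a_2=\sigma_2w_2/\|YW\|,\qquad \dot w_2=\sigma_2a_2/\|Y^\top A\|.
$$
So $w_2\ge N_2$, and $a_2>0$ at positive times if $\sigma_2>0$. By the convergence shown in Section C.3, SpecGF satisfies $w_2(K\gamma)\ge\gamma N_2/2$. It also satisfies $a_2(K\gamma)>0$ if $\sigma_2>0$.

On $[K\gamma,t_0]$,
$$
\dot a_2=\frac{\sigma_2w_2-\|W\|^2a_2}{\sqrt{\|EW\|^2+\beta}},\qquad
\dot w_2=\frac{\sigma_2a_2-\|A\|^2w_2}{\sqrt{\|E^\top A\|^2+\beta}}.
$$
This linear system preserves positivity. The reciprocal of each denominator is $(1/\sigma_1+O(\vartheta))/t$, where $\vartheta=z+t^2+\beta/t^2$. By (16), $\int_{K\gamma}^{t_0}\vartheta\,dt/t\le C$.

Let $y=a_2+w_2$ if $\sigma_2>0$, and $y=w_2$ otherwise. Then $t\dot y\ge(\kappa-C\vartheta)y$, so $y(t_0)\ge c\gamma^{1-\kappa}$. The claim follows because $\Delta_{12}=a_1w_2$, $\Delta_{21}=a_2w_1$, and $|a_1|,|w_1|\ge t_0/2$ at time $t_0$. ∎

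### D.2 Proof of Proposition 4.7(b)

Assume $N_1,N_2>0$, and first take $\beta=0$. Write $A=a$, $W=(b,w)^\top$, $e=1-ab$ and $\rho=\sqrt{e^2+a^2w^2}$. Fix $\lambda>\max\{1,\ N_2^2(1+N_2/N_1)\}$.

As long as $EW=eb-aw^2>0$ and $e\ge\lambda\gamma^2$, the solution is uniquely determined by
$$
a=t,\qquad \dot b=e/\rho,\qquad \dot w=-aw/\rho .
$$
Here $0<w\le\gamma N_2$, $0\le\dot b\le1$ and $\dot b-\dot w\ge1$. It follows that
$$
\max\{\gamma N_1,\ a-\gamma N_2\}\le b\le a+\gamma N_1 .
$$
In particular, $a\le(1+N_2/N_1)b$, so $aw^2<\lambda\gamma^2b$. Thus $EW$ stays positive up to the time $t_*=1+O(\gamma)$ at which $e=\lambda\gamma^2$.

From $\dot e=-b-ae/\rho$, we get $\int_0^{t_*}dt/e=O(\log(1/\gamma))$ and
$$
\frac d{dt}\log\frac{w^2}e=\frac be-\frac a\rho\ge-\frac{\gamma N_2}e .
$$
Therefore $w^2/e\ge(1-o(1))\gamma^2N_2^2$ at $t_*$. At that time,
$$
\frac d{dt}\sqrt{ab}=\frac{b+a\dot b}{2\sqrt{ab}}\le\frac12+\frac1{2\sqrt{1+N_2^2/\lambda}}+o(1).
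$$

For fixed $\gamma$, the smoothed flows converge to this solution on $[0,t_*]$ as $\beta\to0$, by Lemma A.1. Both gradients are nonzero at $t_*$, so the velocities at $t_*$ converge too. ∎

## E. Convergence to Global Minima of SpecGF

### E.1 Proof of Lemma 5.2

Put $\chi=(1+\|x\|)\|\nabla\mathcal L\|$. We must show that $\operatorname{dist}(\mathcal L,\mathcal C)\le C\chi^{6/5}$, and we may assume $\chi\le1$. The matrices $P$ and $E$ are bounded in terms of $L_0$ and $Y$.

The two gradients are $-EW$ and $-E^\top A$, and $EP^\top E=(EW)(E^\top A)^\top$. Hence
$$
\|EP^\top\|\le\chi,\qquad\|E^\top P\|\le\chi,\qquad\|EP^\top E\|\le\chi^2 .
$$
In this proof, $P=\sum_is_iu_iv_i^\top$ denotes a compact SVD of $P$. Define
$$
\epsilon_i=\max\{\|Ev_i\|,\|E^\top u_i\|\},\qquad y_i=u_i^\top Yv_i,\qquad q_i=(u_i,v_i)/\sqrt2 .
$$
Then $\epsilon_i\le C$, $s_i\epsilon_i\le\chi$ and $\|(\widehat Y-s_iI)q_i\|\le\epsilon_i$. Moreover,
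$$
\mathcal L=\tfrac12\|Y\|^2-\textstyle\sum_i\big(s_iy_i-\tfrac12s_i^2\big).\tag{18}
$$

**Large modes.** Suppose $s_i\ge\sigma_{r^\star}/2$, so that $\epsilon_i\le C\chi$. Some eigenvalue $\lambda$ of $\widehat Y$ satisfies $|\lambda-s_i|\le\epsilon_i$, and then $\|(\widehat Y-\lambda I)q_i\|\le2\epsilon_i$. The distinct eigenvalues of $\widehat Y$ are separated by a constant. Expanding $q_i$ in an eigenbasis therefore gives
$$
|y_i-\lambda|=|q_i^\top(\widehat Y-\lambda I)q_i|\le C\|(\widehat Y-\lambda I)q_i\|^2\le C\chi^2 .
$$
Thus
$$
s_iy_i-\tfrac12s_i^2=\tfrac12\lambda^2-\tfrac12(s_i-\lambda)^2+s_i(y_i-\lambda)=\tfrac12\lambda^2+O(\chi^2).
$$

**Small modes.** Let $P_0$ be the sum of the remaining terms of the SVD, and suppose $s=\|P_0\|_2>0$. These terms contribute $\langle E,P_0\rangle+\frac12\|P_0\|^2$ to the sum in (18). We have
$$
\|EP_0^\top E\|\le\chi^2+\textstyle\sum_{i\text{ large}}s_i\epsilon_i^2\le C\chi^2 .
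$$
Hence $\|(EP_0^\top)^2\|\le C\chi^2s$, and every eigenvalue of $EP_0^\top$ has modulus at most $C\chi\sqrt s$. Taking the trace gives $|\langle E,P_0\rangle|\le C\chi\sqrt s$.

It remains to bound $s$. For a small mode, every eigenvalue of $\widehat Y$ is at distance at least $s_i$ from $s_i$. So $s_i\le\epsilon_i$, and $\|Yv_i\|,\|Y^\top u_i\|\le2\epsilon_i$. The identity $Y=YY^\dagger Y$ then gives $|u_i^\top Yv_j|\le C\epsilon_i\epsilon_j$ for all small $i,j$.

Choose a small index $k$ with $s_k=s$. Summing over small indices $j$,
$$
\begin{aligned}
C\chi^2\ge u_k^\top EP_0^\top Ev_k
&=s(y_k-s)^2+\sum_{j\ne k}s_j(u_k^\top Yv_j)(u_j^\top Yv_k)\\
&\ge s^3-Cs^2\epsilon_k^2-C\epsilon_k^2\sum_{j\ne k}s_j\epsilon_j^2\\
&\ge s^3-C\chi^2-C\chi^3/s^2 .
\end{aligned}
$$
Therefore $s\le C\chi^{3/5}$. Substituting into (18) gives
$$
\operatorname{dist}(\mathcal L,\mathcal C)\le C\big(\chi^2+\chi^{13/10}+\chi^{6/5}\big)\le C\chi^{6/5}.\qquad∎
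$$

### E.2 Proof of Theorem 5.1

**(i)** Let $s$ be the largest singular value of the two gradients. When $s>0$,
$$
-\dot{\mathcal L}\ge s\phi(s),\qquad \|\nabla\mathcal L\|\le\sqrt{2r}\,s,\qquad \|\dot x\|\le\sqrt{2r}\,\phi(s).
$$
This gives the angle condition $\|\nabla\mathcal L\|\|\dot x\|\le-2r\dot{\mathcal L}$ of Kang et al.

At almost every time with $\mathcal L\in\mathcal C$, we have $\dot{\mathcal L}=0$, hence $\nabla\mathcal L=0$ and $\dot x=0$. At the other times we apply Lemma 5.2, with $L_0=\max_{\|x\|\le R}\mathcal L$. Since $\mathcal L$ is nonincreasing,
$$
\int_0^\infty\frac{\|\dot x\|}{1+\|x\|}\,dt\le C\int_0^{L_0}\operatorname{dist}(l,\mathcal C)^{-5/6}\,dl=:I<\infty .
$$
Thus $1+\|x(t)\|\le(1+R)e^I$, and the length is at most $\Lambda=(1+R)Ie^I$. The limit is critical, since otherwise $-\dot{\mathcal L}$ would eventually be bounded below by a positive constant.

**(ii)** Part (i) excludes divergence in the dichotomy quoted at the start of Section 5.

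**(iii)** Let $\mathcal L_*=\frac12\|Y_\perp\|^2\in\mathcal C$. By Theorem 4.4 and (11), $0\le\mathcal L-\mathcal L_*\le C\gamma^{2-2\kappa}$ for $t\ge T$. For small $\gamma$, this difference equals $\operatorname{dist}(\mathcal L,\mathcal C)$.

If $\beta>0$, the limit is critical, so Lemma 5.2 shows that its loss is $\mathcal L_*$.

If $\beta=0$, then Lemma 5.2 and the speed bound give
$$
-\dot{\mathcal L}\ge\|\nabla\mathcal L\|\ge\frac{c\,(\mathcal L-\mathcal L_*)^{5/6}}{1+t}.
$$
Since $\int^\infty dt/(1+t)=\infty$, the loss reaches $\mathcal L_*$ in finite time.

In both cases, (11) converts the statement about the loss into the stated convergence of $P$ to $Y_r$. ∎
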